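\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\stmt}[1]{\medskip\noindent\textit{#1.}\\}
\newcommand{\pf}{\medskip\noindent\textit{Proof.}\\}
\newcommand{\qed}{\textit{Q.E.D.}\medskip}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Asymptotic Minimaxity of the Jeffreys Prior \\ for the Bayesian Spectral Density \\ in the ARMA Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Bayesian estimation of a Gaussian ARMA($p,q$) spectral density under the Kullback--Leibler loss, uniformly over all spectral densities lying between two fixed constants.
This class contains the singular points where poles and zeros cancel, at which the known risk expansions do not apply.
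For all orders with $r=\min(p,q)\ge1$, we prove that the Bayesian spectral density based on the truncated Jeffreys prior is asymptotically minimax, with the exact constant.
Its maximum risk is asymptotic to $(\log\log n)/n$ for $r=1$ and to $\lfloor r/2\rfloor(\log n)/n$ for $r\ge2$.
A prior that is flat in the coefficients has maximum risk at least $(3r/2+o(1))(\log n)/n$.
Thus the choice of a noninformative prior affects the leading term of the risk.
\end{abstract}

\maketitle

\section{Introduction}

Noninformative priors for time series are usually compared by expanding the risk at a fixed true parameter.
In the ARMA($p,q$) model all smooth priors then share the leading term $(p+q+1)/(2n)$ and differ at order $n^{-2}$.
Tanaka and Komaki~\cite{TK05} computed this difference. They found that the Jeffreys prior is improved when it is multiplied by a superharmonic function.

Such an expansion requires a nonsingular Fisher information.
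In a mixed model the information degenerates whenever a pole cancels a zero, which happens at every process of order $(p-1,q-1)$.
One would like to know which prior performs well when these points and their neighborhoods are not excluded.

In the present paper we answer this question for spectral densities that are bounded above and below.
The Jeffreys prior attains the minimax risk, including its constant, for all orders $p,q\ge1$.
It does so without order selection and without any tuning that depends on $n$.
Priors that are flat in the coefficients lose a factor of at least three, and they lose the rate itself when $\min(p,q)=1$.

\subsection{General setting}

Put $z=e^{i\omega}$. An integral without a measure is taken with respect to $\rmd\omega/2\pi$ on $[-\pi,\pi]$, and $\|\cdot\|$ is the corresponding $L^2$ norm.
The ARMA($p,q$) spectral density is
\[
S_\theta=\sigma^2\frac{|b(z)|^2}{|a(z)|^2},\qquad a(z)=\prod_{i=1}^p(1-\xi_iz),\qquad b(z)=\prod_{j=1}^q(1-w_jz),
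\]
where $a$ and $b$ are real polynomials.
The \textit{poles} $\xi_i$ and the \textit{zeros} $w_j$ lie in the open unit disc, and both are called \textit{roots}.
We observe $X\sim N(0,T(S_{\theta_0}))$ in $\mathbf R^n$, where $T(g)_{st}=\int gz^{s-t}$, and we write $S_0=S_{\theta_0}$.
As in~\cite{K99,TK05}, the loss is
\[
D(S_0\|\hat S)=\frac12\int\Big(\frac{S_0}{\hat S}-1-\log\frac{S_0}{\hat S}\Big).
\]
For fixed $M>1$ we put
\[
\cM_M=\{\theta: M^{-1}\le S_\theta\le M\},\qquad \cR_n(\hat S)=\sup_{\theta_0\in\cM_M}E_{\theta_0}D(S_0\|\hat S).
\]
The roots may cancel, and they may be arbitrarily close to the unit circle.
We assume $r=\min(p,q)\ge1$, and we put $\nu=p+q+1$ and
\[
(\beta,k,L)=\begin{cases}(1,\ 1,\ \log\log n)& r=1,\\ (2,\ \lfloor r/2\rfloor,\ \log n)& r\ge2.\end{cases}
\]

\subsection{Bayesian framework}

For a prior $f$, let $\Pi$ be the posterior under the exact Gaussian likelihood.
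The \textit{Bayesian spectral density} is $\hat S_f=\int S_\theta\,\Pi(\rmd\theta)$. It minimizes the average risk with respect to $f$~\cite{K99,TK05}.

The Jeffreys prior $\pi_J$ is the volume element of the metric $\frac12\int(\rmd\log S_\theta)^2$.
It has to be truncated. Already in the AR(2) model, the product of $\pi_J$ and the likelihood stays positive on the boundary of the stationarity region, where $|a(z)|^{-2}$ is not integrable, so the untruncated estimator is infinite.

Let $\varrho$ be the hyperbolic distance on the disc, given by $\tanh(\varrho(x,x')/2)=|x-x'|/|1-\bar xx'|$.
Add $|p-q|$ roots at $0$ to the shorter of the two lists of roots.
Let $\Theta_\Lambda$ be the set of $\theta$ such that $|\log\sigma^2|\le\Lambda$ and the poles can be matched one-to-one with the zeros within distance $\Lambda$.
These sets exhaust the model, and by Lemma 1 they are equivalent to the sets $\cM_M$.

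We fix any $\Lambda$ with $\cM_{2M}\subset\Theta_\Lambda$ and consider priors that vanish outside $\Theta_\Lambda$.
Such a prior is \textit{of Jeffreys type} if $f/\pi_J$ is bounded above and away from zero on $\Theta_\Lambda$.
It is \textit{of flat type} if the same holds for its Lebesgue density in $\sigma^2$ and the coefficients of $a$ and $b$.
No smoothness is assumed.

\subsection{Choice of a noninformative prior}

The second-order theory goes back to Komaki~\cite{K06}.
Superharmonic priors have been constructed for real AR models~\cite{TK08,T09} and for complex models~\cite{CM,OK}.
In the complex AR model, even the flat prior improves on $\pi_J$ at second order (the case $\kappa=0$ of~\cite{OK}).
All these results concern a fixed regular parameter.
The minimaxity theorem of Clarke and Barron~\cite{CB} for the Jeffreys prior concerns cumulative risk on compact regular sets.

On the singular side, Hannan~\cite{H82} and Dacunha-Castelle and Gassiat~\cite{DG} studied likelihood ratios in overparametrized ARMA models.
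Kleibergen and Hoek~\cite{KH} observed that priors which ignore root cancellation favor the unidentified parameter values.
Watanabe's theory~\cite{W} treats a fixed true distribution in a compact analytic model, whereas our worst cases approach the unit circle as $n$ grows.
For linear systems, Lee~\cite{Lee} obtained rates that are optimal up to logarithmic factors.
None of these works determines the maximum risk of a Bayesian spectral density.

\subsection{Construction}

A pole and a zero that are close to each other and to the circle produce a narrow peak or dip.
It has about $e^L$ distinguishable positions: $n$ for a complex pair and $\log n$ for a real one.
The Jeffreys prior weights these positions equally, so it accepts a peak when the log likelihood ratio exceeds $L$.
This is the minimax threshold, as for sparse normal means~\cite{DJ}.

The difficulty is that this weighting is exactly critical, in the sense of the random energy model~\cite{Der}.
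A posterior draw may spend its spare roots on spurious peaks whose loss is as large as the minimax risk.
We have to show that these peaks average out in the posterior mean.

Section 2 contains the basic estimates and Section 3 the volume bounds.
Section 4 determines the form of the posterior.
We evaluate the risk in Section 5 and state the theorem in Section 6.
The deterministic lemmas are proved in the appendices.

\section{Preliminary}

\subsection{Notation and assumption}

Constants $c,C>0$ depend only on $p,q,M,\Lambda$ and $f$, and they may change from line to line.
We assume that $n$ is large. All estimates, including $o_p$ and $O_p$, are uniform in $\theta_0\in\cM_M$.
We put $R=L^{1/4}$, so that $e^{cR}$ exceeds every power of $L$.

\stmt{Lemma 1}
Every $\cM_M$ is contained in some $\Theta_\Lambda$, and every $\Theta_\Lambda$ is contained in some $\cM_{M'}$.

\medskip
A \textit{factor} with $l$ pairs is a function
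\[
v=\prod_{i=1}^l\frac{|1-w_iz|^2}{|1-\xi_iz|^2},\qquad \varrho(\xi_i,w_i)\le\Lambda,
\]
whose list of poles and list of zeros are each closed under conjugation.
Below, $S$ and $S'$ always have the form $\sigma^2v$ with $|\log\sigma^2|\le\Lambda$ and $l\le2(p+q)$. They are therefore bounded above and below. We put
\[
d(S,S')=\sqrt n\,\|\log S-\log S'\|\asymp\sqrt n\,\|S-S'\|,\qquad d(\theta)=d(S_\theta,S_0),\qquad d(v)=d(v,1).
\]

For a root $x$ let $x^*=(1-1/n)x$. The map $x\mapsto x^*$ contracts $\varrho$.
Two sets of roots $Z$ and $Z'$ are \textit{separated} if $\varrho(x^*,x'^*)>R$ for all $x\in Z$ and $x'\in Z'$.
For a set $Z$ of boundedly many roots, closed under conjugation, define
\[
E_Z=\frac1n\sum_{x\in Z}\cP_{x^*},\qquad \cP_x=\frac{1-|x|^2}{|1-xz|^2}.
\]
We write $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{op}$ for the Frobenius, trace and operator norms, and $P_S$ for the law $N(0,T(S))$.

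\stmt{Lemma 2}
(a) If $Z$ contains $0$ and the roots of $S$ and $S'$, then $|S-S'|^2\le C(1+d(S,S')^2)E_Z$.
If $Z$ contains the roots of a factor $v$, then $|v-1|^2\le C(1+d(v)^2)E_Z$.\\
(b) If $Z$ and $Z'$ are separated, then $n\int(E_ZE_{Z'})^{1/2}\le Ce^{-R/4}$.\\
(c) With $d=d(S,S')$, we have $cd-C\le\|T(S)-T(S')\|_F\le Cd$ and
\[
\mathrm{KL}(P_S\|P_{S'})=nD(S\|S')+O(1+d).
\]

\subsection{Additivity of the log likelihood}

Put $y=T(S_0)^{-1/2}X$, which is standard normal under $P_0=P_{S_0}$.
Under $P_S$ its covariance is $I+\Delta_S$, where $\Delta_S=T(S_0)^{-1/2}T(S-S_0)T(S_0)^{-1/2}$. With
\[
B_S=I-(I+\Delta_S)^{-1},\qquad N(A)=y'Ay-\Tr A,\qquad K(S)=\mathrm{KL}(P_0\|P_S),
\]
the log likelihood ratio is
\[
\ell(S)=\log\frac{\rmd P_S}{\rmd P_0}=\frac12N(B_S)-K(S).
\]
For a factor $v$ we write $\ell(v),\Delta_v,P_v$ for $\ell(S_0v),\Delta_{S_0v},P_{S_0v}$.
Expectations are taken under $P_0$ unless otherwise indicated.
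We use the Hanson--Wright inequality~\cite{RV} in the form
\begin{equation}
P_0(|N(A)|>t)\le2\exp\big\{-c\min\big(t^2/\|A\|_F^2,\ t/\|A\|_{op}\big)\big\}. \label{HW}
\end{equation}

\stmt{Lemma 3}
Let $S=S'v_1\cdots v_j$. Suppose that the root sets of the factors $v_i$ are separated from each other, from $0$, and from the roots of $S'$ and $S_0$. Then
\[
d(S',S_0)^2+\sum_id(v_i)^2\le2d(S,S_0)^2+1.
\]
Suppose further that the left side is $O(L)$. Put $u_0=S'/S_0-1$ and $\Delta_0=\Delta_{S'}$, and put $u_i=v_i-1$ and $\Delta_i=\Delta_{v_i}$ for $i\ge1$. Then
\begin{equation}
n\int|u_iu_{i'}|+\|\Delta_i\Delta_{i'}\|_1\le L^{-4}\qquad(i\ne i'). \label{orth}
\end{equation}
Moreover, $\ell=\ell(S)$ and $\ell^\circ=\ell(S')+\sum_i\ell(v_i)$ satisfy
\begin{equation}
E\big[(e^{\ell}+e^{\ell^\circ})\,1\{|\ell-\ell^\circ|>1\}\big]\le Ce^{-L^2}. \label{add}
\end{equation}

\section{Volume of the Model Manifold}

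\subsection{Volume of small balls}

Let $x_1,\dots,x_{p+q}$ be the roots, with signs $e_i=1$ for zeros and $e_i=-1$ for poles.
The Fisher metric is $\frac12(\rmd\log\sigma^2)^2+\sum e_ie_j\,\rmd x_i\rmd x_j/(1-x_ix_j)$.
By Cauchy's determinant formula,
\begin{equation}
\pi_J(\rmd\theta)\propto \rmd\log\sigma^2\ \prod_{i<j}\frac{|x_i-x_j|}{|1-x_ix_j|}\ \prod_i|1-x_i^2|^{-1/2}\ |\rmd x|. \label{jef}
\end{equation}
Here $|\rmd x|$ is length for each real root and twice the area for each root in the upper half plane.
We use the same formula for lower orders and, without $\sigma^2$, for factors.

If the roots are split into groups closed under conjugation, then (\ref{jef}) is the product of the measures of the groups, multiplied by $\prod\tanh(\varrho(x,x')/2)$ over roots in different groups.
This multiplier lies in $[1/2,1]$ when the groups are separated.

Partition the disc into \textit{cells} of hyperbolic diameter at most $1$, in such a way that each unit ball meets boundedly many cells.
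Consider whichever of $a$ and $b$ has the smaller order, and $b$ if the orders are equal.
The \textit{type} of $\theta$, or of a factor, records the number of real roots of this polynomial and the cells containing $x^*$ for each of its roots $x$.

The points $x^*$ occupy $O(n)$ cells, and the real ones occupy $O(\log n)$ cells.
Hence there are at most $e^{CL}$ types. A ball of radius $CR$ meets at most $e^{CR}$ cells.

\stmt{Lemma 4}
Let $u\ge1$ and $0<\varepsilon\le1$. Consider orders $p'\le p$ and $q'\le q$, and put $\nu'=p'+q'+1$.
The set of $\theta\in\Theta_\Lambda$ of these orders, of a given type and with $d(\theta)\le u$, has Jeffreys measure at most $Cu^{\nu'}n^{-\nu'/2}$.
It is covered by $(Cu/\varepsilon)^C$ sets of $d$-diameter at most $\varepsilon$.
The same holds for the factors with $l$ pairs, of a given type and with $d(v)\le u$, with the measure bound $Cu^{2l+1}n^{-l}$.

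\medskip
In particular $\pi_J(\Theta_\Lambda)<\infty$. The next lemma gives the reverse bound. It holds at singular points as well.

\stmt{Lemma 5}
For a suitable $C$, the ball $U=\{\theta\in\Theta_\Lambda:d(\theta)\le C\}$ satisfies $\pi_J(U)\ge cn^{-\nu/2}$.
Its Lebesgue measure is at least $n^{-C}$.

\subsection{Concentration of the posterior}

\stmt{Lemma 6}
Let $f$ be of Jeffreys type, or let $f$ be of flat type and $L=\log n$. Put $Y=\int e^{\ell(S_\theta)}f(\rmd\theta)$. There is a constant $C_1$ such that
\[
P_0\big(Y<f(U)e^{-t}\big)\le Ce^{-ct}\quad(t\ge0),\qquad E\,\Pi(d^2>t)\le e^{-ct}\quad(t\ge C_1L).
\]

\pf
We follow the testing argument of~\cite{GV}.
By Jensen's inequality, $\log(Y/f(U))$ is at least the $f$-average of $\ell$ over $U$.
This average equals $\frac12N(A)-O(1)$ for a matrix with $\|A\|_F\le C$, so (\ref{HW}) gives the first claim.

Let $u^2\ge C_1L$. By Lemmas 4 and 5, the shell $\{u<d\le2u\}$ has prior mass at most $e^{CL}u^Cf(U)$.
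It is covered by $e^{CL}u^C$ unit balls with centers in the shell.
For a center with matrix $\Delta$, reject $P_0$ when $N(\Delta)>\frac12\|\Delta\|_F^2$.

By Lemma 2(c) we have $\|\Delta\|_F\ge cu$. At each point $\theta$ of the ball, $N(\Delta)$ has mean $\Tr\,\Delta\Delta_{S_\theta}\ge\frac34\|\Delta\|_F^2$.
By (\ref{HW}), both error probabilities are at most $2e^{-c'u^2}$ for some $c'>0$.
We combine these tests and use the first claim with $t=c'u^2/2$.
The expected posterior mass of the shell is then at most $e^{CL}u^Ce^{-cu^2}$.
It remains to take $C_1$ large and to sum over dyadic $u$.\\
\qed

\section{Asymptotic Form of the Posterior}

In this section $f$ is of Jeffreys type.

\subsection{Near roots and clusters}

Let $Z_0$ consist of $0$ and the points $x^*$ for the roots $x$ of $\theta_0$. When $r\ge2$, we add the real diameter $(-1,1)$ to $Z_0$.
For $\theta\in\Theta_\Lambda$, join two roots $x,x'$ if $\varrho(x^*,x'^*)\le R$, and join $x$ to $Z_0$ if $\varrho(x^*,Z_0)\le R$.
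The roots connected to $Z_0$ are called \textit{near}.
Any other connected component, together with its conjugate, is called a \textit{cluster}.

A matched pole and zero belong to the same component, so each cluster defines a factor.
For $r\ge2$ a cluster has no real root. For $r=1$ there is at most one cluster, and it consists of a real pole and a real zero.
Thus a cluster has $\beta m$ pairs for some integer $m$, which we call its \textit{multiplicity}.
We obtain a decomposition
\[
S_\theta=S_{\theta'}\,v_1\cdots v_j ,
\]
which is unique up to the order of the clusters.
If $m\le k$ is the total multiplicity, then the near part $\theta'$ belongs to $\Theta_\Lambda$ and has orders $(p-\beta m,q-\beta m)$.

Put $C_2=2C_1+1$. We use the following sets.
\begin{itemize}
\item $\cN_m$ is the set of possible near parts of orders $(p-\beta m,q-\beta m)$ with $d^2\le C_2L$, and $\cN=\bigcup_{m=0}^k\cN_m$.
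\item $\cV_m$ is the set of possible clusters of multiplicity $m$ with $d^2\le C_2L$.
\item $\cV(\zeta)$ is the set of $v\in\cV_1$ that have a pole $\xi$ with $\varrho(\xi^*,\zeta)\le2R$.
\item $\cG$ is the set of $\theta$ whose parts belong to $\cN$ and $\bigcup_m\cV_m$. Its subset $\cG_1$ is where all clusters belong to $\cV_1$.
\end{itemize}
By Lemma 3, $\cG$ contains $\{d^2\le C_1L\}$.

There are at most $e^{CR}$ types in $\cN_m$ and in $\cV(\zeta)$, and at most $e^{L+CR}$ types in $\cV_m$. Lemma 4 gives
\begin{equation}
\pi_J(\cN_m)\le e^{CR}n^{\beta m-\nu/2},\qquad \pi_J(\cV_m)\le e^{L+CR}n^{-\beta m},\qquad \pi_J(\cV(\zeta))\le e^{CR}n^{-\beta}, \label{vols}
\end{equation}
and also $\pi_J(\cG)\le e^{CL}n^{-\nu/2}$.

\subsection{Evaluation of the weight of a cluster}

Put $\lambda=Le^Ln^{-\beta}$ and $W(\cV)=\int_\cV e^{\ell(v)}\pi_J(\rmd v)$.
The following lemma says that no single position carries a positive fraction of the total weight.
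It needs estimates that are sharp up to constants.

\stmt{Lemma 7}
(a) $W(\cV_1)=O_p(\lambda)$, and $W(\cV_m)=o_p(\lambda^m)$ for $m\ge2$.\\
(b) $\sup_\zeta W(\cV(\zeta))=o_p(\lambda)$.\\
(c) $W(\cV_1)\ge c\lambda$ with probability tending to one.

\pf
We first compute $\pi_J(\cV_1)$.
A cluster of multiplicity one is given by a pole $\xi$ and a zero $w$, which are real if $\beta=1$ and lie in the upper half plane if $\beta=2$.
Put $s=(w-\xi)/(1-\bar\xi w)$, and regard $s$ and $\xi$ as points of $\mathbf R^\beta$. Then
\[
\pi_J(\rmd v)\asymp|s|^\beta\,\rmd s\,\rmd\xi,\qquad d(v)^2\asymp n(1-|\xi|)|s|^2 .
\]
The first relation follows from (\ref{jef}).
The second follows from $\|(1-wz)/(1-\xi z)-1\|^2=|\xi-w|^2/(1-|\xi|^2)$ and (\ref{norms}).
When $\beta=2$, the contributions of the pair and its conjugate are almost orthogonal by (\ref{aff}).

For fixed $\kappa>0$ and $s_0>0$,
\[
\int_{|s|\le s_0}|s|^\beta\min\Big(1,\frac{\kappa L}{n|s|^2}\Big)\rmd s\ \asymp\ \begin{cases}L(\log n)/n&\beta=1,\\ L/n&\beta=2,\end{cases}
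\]
and the right side equals $\lambda$ in both cases. Hence $\pi_J(\cV_1)\le C\lambda$.

The subset $\cV^\circ\subset\cV_1$ on which $|s|\le s_0$ and $d^2\le\kappa L$ has measure at least $c(\kappa,s_0)\lambda$.
To see this, we may restrict to $\pi/4<\arg\xi<3\pi/4$ and $|\xi|>1/2$ when $\beta=2$, where the same density formula and upper bound on $d$ hold.
The factors that come within distance $R$ of $Z_0$ have measure at most $e^{CR}n^{-\beta}=o(\lambda)$ by Lemma 4, so they can be discarded.

(a) Since $Ee^{\ell(v)}=1$, this follows from Markov's inequality, the bound on $\pi_J(\cV_1)$, and (\ref{vols}).

(b) Put $A=L^{1/3}$, so that $R\ll A\ll\sqrt L$. We split the integral according to the value of $\ell(v)$.

The part with $\ell(v)\le L-A$ contributes at most $e^{CR-A}\lambda=o(\lambda)$ to each $W(\cV(\zeta))$, by (\ref{vols}).

The part of $W(\cV_1)$ with $L-A<\ell(v)\le L+2A$ has expectation
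\[
\int_{\cV_1}P_v\big(L-A<\ell(v)\le L+2A\big)\,\pi_J(\rmd v).
\]
Under $P_v$ we have $\ell(v)=\frac12\sum_i\{\mu_ig_i^2-\log(1+\mu_i)\}$.
Here the $g_i$ are independent standard normal variables and the $\mu_i$ are the eigenvalues of $\Delta_v$. The numbers $1+\mu_i$ are bounded above and below.
The variance is $\tau^2=\frac12\sum\mu_i^2$, and the mean is at most $C\tau^2$.
If $\tau^2\le cL$ with $c$ small, the probability is $O(1/L)$ by Chebyshev's inequality.
Otherwise it is $O(A/\sqrt L)$ by the Berry--Esseen theorem. So this part is $o_p(\lambda)$.

For the last part, use Lemma 4 to partition $\cV_1$ into at most $e^{L+CR}$ sets $V$ of diameter at most $1$.
Let $P_V$ be the $\pi_J$-average of $P_v$ over $V$.
By Markov's inequality, with probability $1-e^{CR-A}$ at least, we have $\rmd P_V/\rmd P_0\le e^{L+A}$ for all $V$.
On this event, $\ell(v)>L+2A$ implies $\log(\rmd P_v/\rmd P_V)>A$ for the set $V$ containing $v$.
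Convexity and Lemma 2(c) give $\mathrm{KL}(P_v\|P_V)\le C$, so the latter event has $P_v$-probability at most $C/A$.
Hence, on the above event, the part of $W(\cV_1)$ with $\ell(v)>L+2A$ has expectation at most $C\lambda/A$. This proves (b).

(c) Choose $s_0$ so that $|v-1|\le1/2$ on $\cV^\circ$. Then $\|\Delta_v\|_{op}\le1/2$, and a Gaussian integral gives
\[
Ee^{\ell(v)+\ell(\tilde v)}=\det(I-\Delta_v\Delta_{\tilde v})^{-1/2}.
\]
This is $1+o(1)$ for separated $v$ and $\tilde v$, by (\ref{orth}).
In general it is at most $e^{C\kappa L}$, which is at most $e^{L/2}$ for small $\kappa$.
By (\ref{vols}), the pairs that are not separated have measure at most $e^{CR-L}\lambda^2$.
Thus $\mathrm{Var}\,W(\cV^\circ)=o(\lambda^2)$, while $EW(\cV^\circ)\ge c\lambda$.\\
\qed

\subsection{Factorization of the posterior}

Define a measure $\gamma$ and a random probability measure $\Gamma$ on $\cN$ by
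\[
\gamma=\sum_{m=0}^k\lambda^m\,\pi_J|_{\cN_m},\qquad Y_\Gamma=\int e^{\ell}\,\rmd\gamma,\qquad \rmd\Gamma=Y_\Gamma^{-1}e^{\ell}\,\rmd\gamma .
\]

\stmt{Lemma 8}
(a) $\Pi(\cG_1)=1-o_p(1)$.\\
(b) $\sup_\zeta\Pi\{\theta\in\cG_1:\theta\mbox{ has a cluster in }\cV(\zeta)\}=o_p(1)$.\\
(c) $\Pi\{\theta\in\cG:\theta'\in F\}\le O_p(1)\Gamma(F)+o_p(1)$, simultaneously for all $F\subset\cN$.\\
(d) $Y_\Gamma\ge n^{-\nu/2}L^{-2}$ with probability tending to one.

\pf
By Lemmas 5 and 6, we have $\Pi(\cG)=1-o_p(1)$, and $Y\ge n^{-\nu/2}/L$ with probability tending to one.
Integrate (\ref{add}) over $\cG$.
The set on which $|\ell-\ell^\circ|>1$ contributes $O_p(e^{CL-L^2}n^{-\nu/2})=o_p(Y)$ both to $Y$ and to $Y^\circ=\int_\cG e^{\ell^\circ}\rmd\pi_J$.
Therefore $Y^\circ\asymp Y$ with probability tending to one, and
\begin{equation}
\Pi(F)\le \frac{C}{Y^\circ}\int_{F\cap\cG}e^{\ell^\circ}\rmd\pi_J+o_p(1)\quad\mbox{simultaneously for all }F. \label{dom}
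\end{equation}
Up to a bounded multiplier, $e^{\ell^\circ}\rmd\pi_J$ is the product of the measures $e^\ell\rmd\pi_J$ of the parts, restricted to separated configurations.

Fix $\theta'\in\cN_m$ and integrate successively over $m$ clusters in $\cV_1$.
At each step, separation from the roots already chosen excludes at most boundedly many sets $\cV(\zeta)$.
By Lemma 7(b) and (c), each integral is at least $c\lambda/2$.
Every configuration obtained in this way belongs to $\cG$, and it is counted $m!$ times.
Thus $Y^\circ\ge cY_\Gamma$ with probability tending to one.

For upper bounds we drop the separation constraint, so that the integrals become products.
By Lemma 7(a), the set $\{\theta'\in F\}$ has weight $O_p(1)Y_\Gamma\Gamma(F)$, and $\cG\setminus\cG_1$ has weight $o_p(Y_\Gamma)$.
By Lemma 7(b), the set in (b) has weight $o_p(Y_\Gamma)$ uniformly in $\zeta$.
Now (\ref{dom}) gives (a), (b) and (c).
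Taking $F=\cN$ gives $Y^\circ=O_p(Y_\Gamma)$, and (d) follows.\\
\qed

\subsection{Evaluation of the near part}

The loss is not convex in $\hat S$, so a bound on the loss of posterior draws is not enough.
We also have to show that the near part is essentially unique.
For this we use Gaussian integration by parts under a Gibbs measure, a device familiar from spin glasses~\cite{Tal}.

\stmt{Lemma 9}
Let $\delta>0$. With probability tending to one there is a data-dependent $S^\flat\in\cN$ such that
\[
K(S^\flat)\le(k+\delta)L,\qquad \int d(S_{\theta'},S^\flat)^2\,\Gamma(\rmd\theta')=o_p(L).
\]

\pf
Let $B$ and $\tilde B$ range over the matrices $B_S$ with $S\in\cN$.
The matrices $B$ and $(B-\tilde B)^2$ have bounded operator norm and Frobenius norm $O(\sqrt L)$.
In the Frobenius norm they are Lipschitz with respect to $d$.
By Lemma 4, $\cN$ has $2^{-j}$-nets of size $e^{C(R+j)}$.
Apply (\ref{HW}) to the net with $j=0$ and to the increments between consecutive nets. This gives
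\begin{equation}
E\sup|N(B)|+E\sup|N((B-\tilde B)^2)|\le C\sqrt{LR}+C\sum_j2^{-j}(R+j)=o(L). \label{chain}
\end{equation}
By (\ref{vols}), $\gamma(\cN)\le e^{kL+CR}n^{-\nu/2}$.
Since $\ell=\frac12N(B)-K$, Lemma 8(d) and (\ref{chain}) yield
\begin{equation}
\Gamma\{K>(k+\delta)L\}\le e^{-\delta L+o_p(L)}. \label{thr}
\end{equation}

Write $[\,\cdot\,]$ for the average over independent draws from $\Gamma$.
The density $\psi=e^\ell/Y_\Gamma$ satisfies $\nabla_y\psi=\psi(B-[B])y$.
Integration by parts gives $E\,\psi N(B)=E\,(\nabla_y\psi)'By$. Integrating this identity with respect to $\gamma$, we obtain
\[
E[N(B)]=\tfrac12E\big[\,|(B-\tilde B)y|^2\big]=\tfrac12E\big[\|B-\tilde B\|_F^2\big]+\tfrac12E\big[N((B-\tilde B)^2)\big].
\]
By (\ref{chain}) and Lemma 2(c), the mean squared $d$-distance between two draws is $o_p(L)$.
In view of (\ref{thr}), some point of $\{K\le(k+\delta)L\}$ has the required property.\\
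\qed

\section{Evaluation of the Expectation of the KL-divergence}

In this section $\langle\cdot\rangle$ denotes the posterior average.

\subsection{Evaluation for the Jeffreys prior}

\stmt{Proposition 1}
If $f$ is of Jeffreys type, then $n\cR_n(\hat S_f)\le(k+o(1))L$.

\pf
On $\cG_1$ write
\[
S_\theta=S_{\theta'}+S_0\,\phi_\theta+\eta_\theta,\qquad \phi_\theta=\sum_i(v_i-1).
\]
By (\ref{orth}), $n\|\eta_\theta\|^2=o(1)$.
Squared distances within $\cN$ are $O(L)$, so Lemmas 8(c) and 9 give
\[
n\|\langle(S_{\theta'}-S^\flat)1_{\cG_1}\rangle\|^2=o_p(L).
\]

For the clusters we use
\[
n\|\langle\phi_\theta1_{\cG_1}\rangle\|^2=\iint_{\cG_1\times\cG_1}\Big(n\int\phi_\theta\phi_{\tilde\theta}\Big)\Pi(\rmd\theta)\Pi(\rmd\tilde\theta).
\]
The integrand is $O(L)$. By Lemma 2, it is $o(1)$ when the clusters of $\theta$ are separated from those of $\tilde\theta$.
By Lemma 8(b), the remaining pairs have probability $o_p(1)$. Hence this term is $o_p(L)$.

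Finally, Lemmas 6 and 8(a) and the Cauchy--Schwarz inequality give
\[
n\|\langle(S_\theta-S^\flat)1_{\cG_1^c}\rangle\|^2\le C\,\Pi(\cG_1^c)\langle d^2+L\rangle=o_p(L).
\]

We conclude that $n\|\hat S_f-S^\flat\|^2=o_p(L)$.
All the densities are bounded above and below, and $n\|S^\flat-S_0\|^2=O(L)$. Therefore, by Lemma 2(c),
\[
nD(S_0\|\hat S_f)=nD(S_0\|S^\flat)+o_p(L)\le(k+\delta)L+o_p(L).
\]
The left side is at most $C\langle d^2\rangle$, whose second moment is $O(L^2)$ by Lemma 6.
So we may take expectations and then let $\delta\to0$.\\
\qed

\subsection{Evaluation for an arbitrary estimator}

The matching lower bound uses the familiar device of hiding signals just below the detection threshold~\cite{DJ}.

\stmt{Proposition 2}
We have $\inf_{\hat S}n\cR_n(\hat S)\ge(k-o(1))L$, where the infimum is over all estimators.

\pf
For $\beta=1$ take the poles $\xi_j=1-e^{-2Rj}$ with $1\le j\le(\log n)/(4R)$.
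For $\beta=2$ take poles of modulus $1-L^3/n$, with arguments in $[\pi/4,3\pi/4]$ spaced by $e^{2R}L^3/n$, together with their conjugates.
In both cases there are $e^{L-O(R)}$ positions.

Fix $\delta\in(0,1)$. Attach a zero to each pole by a radial displacement, chosen so that the factor $v_j$ satisfies $nD(v_j\|1)=(1-\delta)L$.
Since $n(1-|\xi_j|)/L\to\infty$, the displacement tends to zero in $\varrho$.
Hence $\|v_j-1\|_\infty\to0$ uniformly in $j$, and the $v_j$ are separated.

Divide the positions into $k$ nearly equal blocks. Choose $j_i$ uniformly and independently from the $i$th block, and let $S=v_{j_1}\cdots v_{j_k}$.
This defines a prior on $\cM_M$.

Given the other indices, the log likelihood ratio of $S$ to $S/v_{j_i}$ has mean $(1-\delta)L+O(\sqrt L)$ and variance $O(L)$ under $P_S$.
By a change of measure, any rule guesses $j_i$ correctly with probability at most
\[
o(1)+e^{(1-\delta/2)L}e^{-L+CR}=o(1).
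\]
This applies in particular to a draw $\tilde S$ from the posterior. By Lemma 2, the posterior mean $\bar S$ satisfies
\[
nE\|\bar S-1\|^2=nE\int(S-1)(\tilde S-1)=o(L),
\]
where $E$ now includes the prior.
Both $S$ and $\bar S$ tend to $1$ uniformly. Hence $n$ times the Bayes risk is
\[
(1+o(1))\frac n4E\|S-\bar S\|^2=(1+o(1))(1-\delta)kL .
\]
The Bayes risk is a lower bound for every $\cR_n(\hat S)$, and $\delta$ is arbitrary.\\
\qed

\subsection{Evaluation for a flat prior}

In this subsection $L=\log n$ for every $r\ge1$, and $R=L^{1/4}$. Lemmas 2, 3 and 6 remain valid with this choice.

\stmt{Proposition 3}
If $f$ is of flat type, then $n\cR_n(\hat S_f)\ge(3r/2-o(1))\log n$.

\pf
Take $\lfloor r/2\rfloor$ conjugate pairs of poles with distinct fixed arguments in $(0,\pi)$, and one positive real pole if $r$ is odd.
All of them have modulus $1-L^3/n$.
As above, form factors $v_i$ with $\beta_i\in\{1,2\}$ pairs such that
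\[
\sum_i\beta_i=r,\qquad nD(v_i\|1)=(1-\delta)\tfrac32\beta_iL .
\]
We evaluate the risk at $S_\dagger=\prod_iv_i$, which tends to $1$ uniformly.

Let $F_i$ be the set of $\theta$ whose roots are not separated from those of $v_i$.
Fix $i$, and use $S_0=S_\dagger/v_i$ as the reference density. We claim that
\begin{equation}
E\,\Pi(F_i)\le e^{CR}n^{-3\beta_i/2}. \label{flat}
\end{equation}
By Lemmas 5 and 6, up to an error $n^{-4}$ we may restrict attention to $d^2\le CL$ and assume $Y\ge n^{-C}$.

For $\theta\in F_i$ write $S_\theta=S_{\theta'}v$, where $v$ collects the roots connected to those of $v_i$ by the steps of Section 4.
The factor $v$ has $l$ pairs with $\beta_i\le l\le r$, and Lemma 3 applies to this decomposition.
The roots of $v$ lie within Euclidean distance $e^{CR}/n$ of those of $v_i$.
The Jacobian from $\theta'$ and these roots to the coefficients of $\theta$ is a product of differences of roots, so it is bounded.

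Let $Y_l$ be the Lebesgue integral of $e^{\ell}$ over the $\theta'\in\Theta_\Lambda$ of orders $(p-l,q-l)$ with $d^2\le CL$.
By (\ref{add}), the numerator of $\Pi(F_i)$ is at most
\[
C\sum_lY_lW_l+\epsilon_1,\qquad EW_l\le e^{CR}n^{-2l},\qquad E\epsilon_1\le Ce^{-L^2}.
\]
Here $W_l$ is the Lebesgue integral of $e^{\ell(v)}$ over the possible roots of $v$.

For the denominator, multiply $S_{\theta'}$ by $l$ real pairs in $[-1/2,1/2]$ with $|\xi-w|\le n^{-1/2}L^{-4}$.
The resulting map is boundedly many-to-one, and its Jacobian is at least $c$ for a fixed fraction of these choices.
The multiplication moves $S_{\theta'}$ by $O(L^{-4})$ in $d$.
By (\ref{HW}), it changes $\ell$ by more than $1$ with $P_{S_{\theta'}}$-probability at most $e^{-L^2}$. Hence
\[
Y\ge c\,n^{-l/2}L^{-4l}\,Y_l-\epsilon_2,\qquad E\epsilon_2\le Ce^{-L^2}.
\]
Outside an event of probability $Ce^{-L^2/2}$, both $\epsilon_1$ and $\epsilon_2$ are at most $e^{-L^2/2}$, which is smaller than $n^{-4}Y$.
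Dividing the two bounds proves (\ref{flat}).

Under $P_{S_\dagger}$, we have $\ell(S_\dagger)\le(1-\delta/2)\frac32\beta_iL$ with probability tending to one.
A change of measure in (\ref{flat}) then shows that $\Pi(F_i)=o_p(1)$ under $P_{S_\dagger}$, for every $i$.

From now on the true density is $S_\dagger$.
If $\theta\notin F_i$ and $d(S_\theta,1)^2=O(L)$, then $n\int|(S_\theta-1)(v_i-1)|=o(1)$ by Lemma 2.
Together with Lemma 6 this gives
\[
n\int(S_\dagger-1)(\hat S_f-1)=o_p(L),\qquad n\|\hat S_f-1\|^2=O_p(L).
\]
Now use the identity
\[
D(S_\dagger\|\hat S_f)=D(S_\dagger\|1)+D(1\|\hat S_f)+\frac12\int(S_\dagger-1)\big(\hat S_f^{-1}-1\big).
\]
We have $\hat S_f^{-1}-1=-(\hat S_f-1)+O((\hat S_f-1)^2)$ and $\|S_\dagger-1\|_\infty\to0$, so the last term is $o_p(L/n)$.
Therefore
\[
nD(S_\dagger\|\hat S_f)\ge(1-\delta)\tfrac32rL-o_p(L).
\]
The loss is nonnegative and $\delta$ is arbitrary, so the proposition follows.\\
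\qed

\section{Comparison between the Jeffreys Prior and Flat Priors}

Propositions 1, 2 and 3 together give the main result.

\stmt{Theorem 1}
Consider the Gaussian ARMA($p,q$) model with $r=\min(p,q)\ge1$. Let $M>1$, and let $\Lambda$ satisfy $\cM_{2M}\subset\Theta_\Lambda$.\\
(i) For every prior $f$ of Jeffreys type on $\Theta_\Lambda$, as $n\to\infty$,
\[
\cR_n(\hat S_f)\ \sim\ \inf_{\hat S}\cR_n(\hat S)\ \sim\ \begin{cases}\dfrac{\log\log n}{n}&r=1,\\[2ex] \Big\lfloor\dfrac r2\Big\rfloor\dfrac{\log n}{n}&r\ge2.\end{cases}
\]
(ii) For every prior $f$ of flat type on $\Theta_\Lambda$,
\[
\liminf_{n\to\infty}\frac{n}{\log n}\,\cR_n(\hat S_f)\ge\frac{3r}2 .
\]

The ratio of the maximum risk of a flat prior to the minimax risk thus tends to infinity for $r=1$. Its lower limit is at least $3$ for $r\ge2$.

If $h$ is a bounded positive superharmonic function, then $(1+h)\pi_J$ is a superharmonic prior, and its truncation is of Jeffreys type.
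Hence a second-order improvement of the kind studied in~\cite{TK05} is compatible with minimaxity.
By (i), no prior can reduce the leading term of the maximum risk.

\section{Summary}

At a fixed regular parameter, smooth priors differ only at order $n^{-2}$.
Uniformly over bounded ARMA spectral densities they differ in the leading term, and the Jeffreys prior attains the best possible constant for all orders.
It gives equal weight to the distinguishable positions of a nearly cancelling pair of roots, and the spurious pairs that it admits disappear in the posterior mean.

Two questions are left open.
Our upper bound needs a bounded true spectral density, so it does not cover roots that approach the unit circle without a partner.
For flat priors we have proved only a lower bound, and the exact constant remains to be determined.

\appendix

\section{Poles, Zeros and Model Spaces}

\subsection{Elementary estimates}

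If $\varrho(\xi,w)\le\Lambda$, then $|\xi-w|\le C(1-|\xi|)$.
Hence $G=(1-wz)/(1-\xi z)$ and $1/G$ are bounded on the closed disc, and there
\begin{equation}
|G(z)-G(z')|\le C\frac{(1-|\xi|)\,|z-z'|}{|1-\xi z|\,|1-\xi z'|}. \label{lip}
\end{equation}
By conformal invariance of harmonic measure, with $s=\tanh(\varrho(x,x')/2)$,
\begin{equation}
\int(\cP_x\cP_{x'})^{1/2}=\int\cP_s^{1/2}\le C(1-s)^{1/2}\log\frac2{1-s}\le Ce^{-\varrho(x,x')/4}. \label{aff}
\end{equation}

Write $S=|H|^2$ with $H=\sigma\prod G_i$. Pointwise,
\[
|\log S-\log S'|\le C|H-H'|\le C|\log(H/H')| .
\]
The function $\log(H/H')$ is analytic with real coefficients, so its norm is comparable to that of its real part. Thus
\begin{equation}
\|H-H'\|\asymp\|1/H-1/H'\|\asymp\|\log S-\log S'\|. \label{norms}
\end{equation}

\subsection{Model spaces}

We use the following standard facts~\cite{GMR}. For a list $Z=(x_1,\dots,x_m)$ in the disc, put
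\[
\cK(Z)=\Big\{\frac{Q(z)}{\prod_i(1-x_iz)}:\deg Q<m\Big\},\qquad \Psi_Z=\prod_i\frac{z-\bar x_i}{1-x_iz}.
\]
Then $\cK(Z)$ is the orthogonal complement of $\Psi_ZH^2$ in the Hardy space $H^2$.
It has an orthonormal basis $\chi_1,\dots,\chi_m$ with $|\chi_i|^2=\cP_{x_i}$ on the circle. Consequently
\begin{equation}
|F|^2\le\|F\|^2\sum_i\cP_{x_i}\qquad(F\in\cK(Z)). \label{env}
\end{equation}

For a bounded analytic function $G$, let $\mathsf A_G$ be the adjoint of multiplication by $G$ on $H^2$.
These operators satisfy $\mathsf A_{GG'}=\mathsf A_G\mathsf A_{G'}$, and they leave $\cK(Z)$ invariant.
The distance from $F\in H^2$ to $\cK(Z)$ equals $\|\mathsf A_{\Psi_Z}F\|$.

\subsection{Proof of Lemma 1}

The second inclusion follows from the boundedness of $G^{\pm1}$.
For the first, $\log\sigma^2=\int\log S$ is bounded.

Consider any two lists of $m$ points such that $\log\prod|1-w_iz|/|1-\xi_iz|$ has oscillation at most $C$ on the circle.
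This condition is invariant under automorphisms $\varphi$ of the disc, because $|\varphi(\zeta)-\varphi(x)|^2=|\zeta-x|^2|\varphi'(\zeta)||\varphi'(x)|$.

We claim that $w_1$ is within a bounded distance of some $\xi_i$.
Otherwise there is a sequence of such lists with $w_1=0$ and all $|\xi_i|\to1$.
The logarithm above has mean zero, so limits of the two polynomials satisfy $|b|\le C|a|$ on the circle.
But $a$ has $m$ zeros on the circle, while $b$ is nonzero and has degree less than $m$. This is impossible.

We remove $w_1$ and its partner, which changes the oscillation by a bounded amount, and we use induction on $m$. \qed

\section{Estimates for the Exact Likelihood}

\subsection{Proof of Lemma 2}

Let $S^*$ and $H^*$ be obtained by replacing each root $x$ with $x^*$, so that $H^*(z)=H((1-1/n)z)$.
Applying (\ref{lip}) with $z'=(1-1/n)z$ gives
\begin{equation}
|H-H^*|^2\le CE_Z,\qquad d(S,S^*)\le C. \label{smooth}
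\end{equation}

(a) The function $H^*-H'^*$ belongs to the model space given by $0$ and the poles of $S^*$ and $S'^*$.
For a factor, $(H^*-1)/z$ belongs to the model space given by its poles alone.
The claim follows from (\ref{env}), (\ref{norms}) and (\ref{smooth}).

(b) This follows from (\ref{aff}).

(c) Let $\omega_t=2\pi t/n$. Let $\varphi_t$ be the orthonormal Fourier basis of $\mathbf C^n$, and let $F_n$ be the Fej\'er kernel.
For even $g$ we have $|T(g)\varphi_t|^2\le(g^2*F_n)(\omega_t)$. In particular $\|T(g)\|_F\le\sqrt n\|g\|$.
Since $F_n\le C\cP_{1-1/n}$, we also have $E_Z*F_n\le CE_Z$.

Let $Z$ contain the roots of $S$. By (\ref{lip}),
\[
|S^*(\omega)-S^*(\omega')|^2\le Cn^2|z-z'|^2E_Z(\omega)E_Z(\omega').
\]
Moreover $F_n(\omega-\omega')\le4/(n|z-z'|^2)$ and $n\int E_Z\le C$. Together with (\ref{smooth}), these bounds give
\begin{equation}
|(T(S)-S(\omega_t))\varphi_t|^2\le CE_Z(\omega_t). \label{col}
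\end{equation}

The function $E_Z$ varies by a bounded factor on intervals of length $2\pi/n$, so sums over $t$ are comparable to $n$ times the corresponding integrals.
Hence $T(S)$ is within Frobenius distance $C$ of the circulant matrix with eigenvalues $S(\omega_t)$.

For circulant matrices, the squared Frobenius distance and the KL-divergence are Riemann sums.
They differ from $n\|S-S'\|^2$ and $nD(S\|S')$ by $O(1)$, because $S$ and $S'$ have bounded total variation by (\ref{lip}).
The gradient of the KL-divergence in either covariance matrix has Frobenius norm at most $C$ times the distance between the two matrices.
This proves (c). \qed

\subsection{Proof of Lemma 3}

By Lemma 2(a) and (b), the inner product of two distinct functions $\sqrt n\log(1+u_i)$, with norms $d_i$ and $d_{i'}$, is at most $C(1+d_i)(1+d_{i'})e^{-R/4}$ in absolute value.
This gives the first assertion. The same argument bounds the first term of (\ref{orth}).

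For the second term we may assume $i'\ge1$.
Let $E_i$ be the function $E_Z$ attached to $u_i$ by Lemma 2(a). The set defining $E_0$ includes the roots of $S_0$.
Put $T_i=T(S_0u_i)$ and $\Sigma=T(S_0)$. As above, $|T_i\varphi_t|^2\le CLE_i(\omega_t)$. Also
\[
S_0(\omega_t)\,\Sigma^{-1}\varphi_t=\varphi_t-\Sigma^{-1}(\Sigma-S_0(\omega_t))\varphi_t ,
\]
so (\ref{col}) gives $|T_i\Sigma^{-1}\varphi_t|^2\le CL(E_i+E_0)(\omega_t)$.
Inserting $I=\sum_t\varphi_t\varphi_t^*$, we obtain
\[
\|\Delta_i\Delta_{i'}\|_1\le C\|T_i\Sigma^{-1}T_{i'}\|_1\le C\sum_t|T_i\Sigma^{-1}\varphi_t|\,|T_{i'}\varphi_t|\le CLe^{-R/4}.
\]
This proves (\ref{orth}).

Since $\|T(g)\|_1\le n\int|g|$, it follows that $I+\Delta_S$ and $\prod_i(I+\Delta_i)$ differ by $O(L^{-4})$ in trace norm.
The same is true of their inverses, and their log determinants differ by $O(L^{-4})$.
With $B_i=I-(I+\Delta_i)^{-1}$ we have
\[
B_iB_{i'}=(I+\Delta_i)^{-1}\Delta_i\Delta_{i'}(I+\Delta_{i'})^{-1},
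\]
and therefore $\|B_S-\sum_iB_i\|_1=O(L^{-4})$.

Thus $\ell-\ell^\circ=y'Ay+O(L^{-4})$ with $\|A\|_1=O(L^{-4})$.
Consequently $\exp(2L^2|\ell-\ell^\circ|)$ has bounded expectation under $P_S$.
The left side of (\ref{add}) is the $P_S$-expectation of $(1+e^{\ell^\circ-\ell})1\{|\ell-\ell^\circ|>1\}$, so (\ref{add}) follows. \qed

\section{Volume Estimates}

The substitution $S\mapsto1/S$ exchanges the two orders and preserves the distance, the Jeffreys measure and the sets $\cM_M$ and $\Theta_\Lambda$.
We may therefore assume that the MA order is the smaller one.
Put $h=1/H=\alpha/b$, where $\alpha=a/\sigma$.
By (\ref{norms}), $\pi_J$ is comparable to the Hausdorff measure, of the dimension of the model, on the set of functions $h$ in $H^2$.

\subsection{Proof of Lemma 4}

First prescribe the cells of the roots $w_i$ of $b$ themselves, rather than those of the $w_i^*$.
Fix one such polynomial $b_1$, and let $\cK=\{Q/b_1^2:\deg Q\le p'+q'\}$.
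This is the model space given by the roots of $b_1$, each taken twice, and by $0$, taken $p'-q'+1$ times.
Its elements with real coefficients form a real space of dimension $\nu'$. Let $\mathrm{pr}$ be the orthogonal projection onto $\cK$.

For two members $h,h'$ of our set we have $h-h'=GF$, where $F\in\cK$ and $G=b_1^2/(bb')$.
Both $G$ and $1/G$ are bounded analytic functions.
The orthogonal complement of $\cK$ is invariant under multiplication by $1/G$, so $F=\mathrm{pr}(G^{-1}\mathrm{pr}(GF))$. Hence
\begin{equation}
\|h-h'\|\le C\|\mathrm{pr}(h-h')\| . \label{bilip}
\end{equation}
In other words, $\mathrm{pr}$ is a bi-Lipschitz embedding of our set into $\mathbf R^{\nu'}$.

Let $h_0$ correspond to $S_0$. Let $\chi$ be a basis vector of $\cK$ attached to a point $x$, and put $\epsilon=1-|x|$.
Then $\|\chi\|_{L^{6/5}}\le C\epsilon^{1/3}$, while $\|h-h_0\|_{L^6}\le C\|h-h_0\|^{1/3}$.
The Cauchy--Schwarz and H\"older inequalities give
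\[
|(h-h_0,\chi)|\le Cun^{-1/2}\min(1,n\epsilon)^{1/3}.
\]
The real elements of $\cK$ obeying such coordinate bounds have volume at most $C$ times the product of the bounds.
Indeed, they lie in an ellipsoid, and $\det\mathrm{Re}\,A\ge\det A$ for a positive Hermitian matrix $A$.
Our set therefore has measure at most
\[
Cu^{\nu'}n^{-\nu'/2}\prod_{i=1}^{q'}\min\{1,n(1-|w_i|)\}^{2/3}.
\]

Now prescribe only the cell of $w^*$.
Then $w$ lies in one of $O(1)$ cells with $1-|w|\ge1/n$, or, for some $j\ge0$, in one of $O(2^j)$ cells with $1-|w|\asymp2^{-j}/n$.
For each $j$, only $O(1)$ of these cells meet the real axis.
A real root thus contributes at most $C\sum_j2^{-2j/3}$, and a conjugate pair contributes at most $C\sum_j2^j2^{-4j/3}$.
Both sums are finite, which proves the measure bound.

For the covering bound, multiply all roots by $1-c\varepsilon^2/n$.
By (\ref{smooth}), with $n/(c\varepsilon^2)$ in place of $n$, this moves each point by at most $\varepsilon/4$ in $d$.
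Each new root lies in one of $O(\varepsilon^{-2})$ cells, and (\ref{bilip}) applies to each choice of cells.

For factors, apply these results to $\sigma^2v$ with $|\log\sigma^2|\le n^{-1/2}$ and $S_0=1$. \qed

\subsection{Proof of Lemma 5}

The function $\log S_0^*$ is a Poisson average of $\log S_0$, so $S_0^*\in\cM_M$.
By (\ref{smooth}) we may replace $S_0$ with $S_0^*$.
A change of at most $n^{-p-q-1}$ in $\sigma^2$ and the coefficients then changes $\log S_0$ by $O(1/n)$ uniformly. This proves the bound on the Lebesgue measure.

For the Jeffreys measure, we prove the following statement by induction on $q$, with $p-q$ fixed.

\medskip\noindent
\textit{Let $\kappa>0$, and let $\eta>0$ be small. Let $h_0=\alpha_0/b_0$ satisfy $h_0(0)>0$ and $\kappa\le|h_0|\le1/\kappa$ on the closed disc, and let the roots of $b_0$ satisfy $1-|w|\ge\kappa/n$.
Then the set of $h$ with $\sqrt n\|h-h_0\|\le\eta$ and $\|h-h_0\|_\infty\le\eta$ has measure at least $c(\kappa,\eta)\,n^{-\nu/2}$.}

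\medskip
This suffices, because for small $\eta$ these functions $h$ have no zeros in the disc and give points of $\cM_{2M}\subset\Theta_\Lambda$.

Put $t_0=\tau n^{-1/2}$ with a small constant $\tau$.
For real polynomials $\dot\alpha$ and $\dot b$, of degrees at most $p$ and $q$ and with $\dot b(0)=0$, define
\[
F=\frac{\dot\alpha b_0-\alpha_0\dot b}{b_0^2},\qquad \psi=\frac{\dot b}{b_0},\qquad\mbox{so that}\quad \frac{\alpha_0+\dot\alpha}{b_0+\dot b}=h_0+\frac F{1+\psi}.
\]

\textit{Case 1: every such pair satisfies $\|F\|\ge2t_0\|\psi\|_\infty$.} This includes the case $q=0$.
The linear map $(\dot\alpha,\dot b)\mapsto F$ is then injective, so $F$ ranges over a real space of dimension $\nu$.
On the ball $\|F\|\le t_0/8$ we have $|\psi|\le1/16$, and the map $F\mapsto F\psi/(1+\psi)$ has Lipschitz constant less than $1/2$.
The image of this ball under $F\mapsto h$ therefore has measure at least $ct_0^\nu$.
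By (\ref{env}), $\|h-h_0\|_\infty\le C\tau$ on this image. The statement follows for small $\tau$.

\textit{Case 2: some pair satisfies $\|\psi\|_\infty=1/2$ and $\|F\|<t_0$.}
We show that $h_0$ is close to a function of lower order.

For $0\le t\le1$ let $b_t=b_0+t\dot b$, whose roots stay in the open disc by Rouch\'e's theorem.
Let $\Psi_t$ be the Blaschke product of the model space $\{Q/b_t:\deg Q\le p\}$.
The displayed identity gives $\|\mathsf A_{\Psi_t}h_0\|\le2t_0$.

For a small constant $c_0$, there is a first $t$ at which some root $w$ of $b_t$ is at distance $c_0$ from the set of zeros of $\Psi_0$.
Otherwise, by continuity, every root would move by at most $2(q+1)c_0$, and we would have $\|\psi\|_\infty<1/2$.
At this first time all roots have moved by a bounded distance, and $|\Psi_0(w)|\ge c$.

Let $\Psi_w$ be the Blaschke factor vanishing at $w$, and let $G=(\Psi_0(w)-\Psi_0)/\Psi_w$. Then $G$ is analytic with $|G|\le2$.
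On the model space of $\Psi_0$, which contains $h_0$, the operator $\mathsf A_G\mathsf A_{\Psi_w}$ is multiplication by $\overline{\Psi_0(w)}$.
So $\mathsf A_{\Psi_w}$ has a bounded inverse there.

Remove $w$ from $\Psi_t$, and also $\bar w$ if $w$ is not real. The remaining product $\Psi'$ satisfies $\|\mathsf A_{\Psi'}h_0\|\le Ct_0$.
The projection $h'$ of $h_0$ onto its model space has real coefficients and orders at most $(p-1,q-1)$.
It satisfies $\|h'-h_0\|\le Ct_0$, and hence $\|h'-h_0\|_\infty\le C\tau$ by (\ref{env}).

By the induction hypothesis, the neighborhood of $h'$ with $\eta/3$ in place of $\eta$ has measure at least $cn^{-(\nu-2)/2}$ in the model of orders $(p-1,q-1)$.
Multiply its elements by $(1-\xi z)/(1-wz)$, with real $\xi$ and $w$ such that $|w|\le1/2$ and $|\xi-w|\le t_0$.
This map is at most $pq$-to-one. For small $\tau$ its image lies in the required neighborhood of $h_0$.

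At least half of the values of $w$ are at Euclidean distance at least $c$ from all the other roots.
For these values, the density (\ref{jef}) is multiplied by at least $c|\xi-w|$.
Integration over $\xi$ and $w$ gives a further factor $ct_0^2$, which completes the induction. \qed

\end{document}
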